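# Limits of Preconditioning for α-subexponential Random Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform deviation inequalities describe how a product $BA$ acts on a set $T$ when $A$ is random and $B$ is fixed. We ask how many rows of $A\in\mathbb R^{m\times n}$ can be saved by choosing $B$ after seeing $A$. The entries of $A$ are i.i.d. and symmetric, with $L^p$-norms of exact order $p^{1/\alpha}$, where $0<\alpha\le2$.

For every subset $T$ of the sphere, we prove a lower bound on the number of rows needed for bounded distortion, whatever $B$ is. If $1\le\alpha\le2$ and $B$ is restricted by $\|B\|_{op}=O(m^{-1/2})$, we determine this number up to constant factors in $m$ and in the distortion. It is $w^2+W^\alpha+W\min\{W,\sqrt d\}$, where $w$ is the Gaussian width of $T$, $W$ is its width with respect to a row of $A$, and $d$ is an effective dimension. A fixed $B$ needs order $W^2$ rows.

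For sparse vectors nothing is gained, even if the columns are also rescaled. When $n\ge Cm$, the restricted isometry property of order $s\ge2$ with constant $1/4$ still requires order $s\log^{2/\alpha}(en/s)$ rows.

## 1. Introduction

A random matrix with independent isotropic subgaussian rows nearly preserves the norms on a set $T\subset S^{n-1}$ once the number of rows exceeds a multiple of the squared Gaussian width of $T$; see [11, 23]. Diao, Hu, Ulyanov and Wang [3] extended this theory to centered isotropic rows with $\psi_\alpha$-norm at most $K$, where $0<\alpha\le2$. For a fixed matrix $B$ and a bounded set $T$, their Theorem 1.1 reads
$$
\mathsf E\sup_{x\in T}\big|\|BAx\|_2-\|B\|_{HS}\|x\|_2\big|\le C(\alpha)K^{4/\alpha}\|B\|_{op}\big(\gamma_\alpha(T)+\operatorname{rad}(T)\big).
$$
For $\alpha<2$ this calls for many more rows than in the subgaussian case.

There are reasons to hope that the loss can be repaired after the matrix is drawn. Normalizing the columns improves the dependence on $K$; see [19] and [3, Section 5.3]. Moreover, for matrices with exponential entries, $\ell_1$-minimization succeeds with fewer rows than the restricted isometry property (R.I.P.) requires [1, 4, 14]. Exact recovery depends only on $\ker A$, and the matrices that vanish on $\ker A$ are precisely the products $BA$. This suggests the following question.

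> How many rows are needed for $BA$ to have bounded distortion on $T$, if $B$ may depend on $A$ in an arbitrary way?

The closest negative results we know concern sparse vectors. Adamczak et al. [1] gave the R.I.P. lower bound for the exponential matrix itself. Mendelson [18] showed that column normalization need not produce good sparse recovery under weak moment assumptions. Cahill, Chen and Wang [2] showed that the null space property does not force a kernel to be the kernel of an R.I.P. matrix.

Unless stated otherwise, $A\in\mathbb R^{m\times n}$ has i.i.d. entries distributed as a symmetric random variable $\xi$ with
$$
\mathsf E\xi^2=1,\qquad K^{-1}p^{1/\alpha}\le\|\xi\|_{L^p}\le Kp^{1/\alpha}\quad(p\ge2),\tag{1.1}
$$
where $0<\alpha\le2$. The basic example is the normalized symmetric Weibull law. These matrices belong to the row-wise model of [3]. The constants $c,C,\dots$ depend only on $\alpha$ and $K$.

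Let $X$ be a row of $A$ and let $g$ be a standard Gaussian vector. For a nonempty set $T\subset S^{n-1}$, put
$$
h_T(y)=\sup_{x\in T}|\langle x,y\rangle|,\qquad w=w(T)=\mathsf Eh_T(g),\qquad W=W(T)=\mathsf Eh_T(X).
$$
One has $cw\le W\le C(1+\gamma_\alpha(T))$ and $W\le\sqrt n$. For $1\le L\le\infty$, define the effective dimension
$$
d_L(T)=\min\big\{\|R\|_{HS}^2:\ R\in\mathbb R^{n\times n},\ \|R\|_{op}\le L,\ \|Rx\|_2\ge1\text{ for all }x\in T\big\}.
$$
With $a=\max\{\alpha,1\}$, set
$$
\Psi_L(T)=w^2+W^{a}+W\min\big\{W,\sqrt{d_L(T)}\big\}.
$$

A matrix $B$ with $m$ columns and any number of rows is an *$L$-preconditioner* if
$$
1\le\|BAx\|_2\le L\quad\text{for all }x\in T.
$$
It is *stable* if also $\|B\|_{op}\le L/\sqrt m$. A stable $B$ amplifies measurement errors at most $L$ times more than the usual normalization $I_m/\sqrt m$.

### 1.1. A lower bound for every set

**Theorem 1.1 (Lower bound).** *Assume (1.1) with $0<\alpha\le2$. Let $T\subset S^{n-1}$ and $1\le L<\infty$.*

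*(a) If an $L$-preconditioner exists with probability at least $1/2$, then $m\ge cL^{-2}\Psi_\infty(T)$.*

*(b) If a stable $L$-preconditioner exists with probability at least $1/2$, then $m\ge cL^{-2}\Psi_{3L}(T)$.*

*(c) If a deterministic $B$ is an $L$-preconditioner with probability at least $1/2$, then $m\ge cL^{-2}W^2$.*

Suppose that $T$ carries a random vector $x$ with $\mathsf Exx^\top\preceq I_n/k$. Averaging the inequality $\|Rx\|_2^2\ge1$ gives
$$
d_\infty(T)\ge k.\tag{1.2}
$$
Taking $k=n$ yields the following.

**Corollary 1.1.** *Assume (1.1). Suppose that $T\subset S^{n-1}$ contains an orthonormal basis, or is invariant under an irreducible subgroup of $O(n)$. If an $L$-preconditioner exists with probability at least $1/2$, then $m\ge cL^{-2}W^2$.*

For $T=\{e_1,\dots,e_n\}$, both $W$ and $\gamma_\alpha(T)$ have order $\log^{1/\alpha}n$. Thus no choice of $B$ improves the sample size $\gamma_\alpha(T)^2$ of [3] for all sets.

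### 1.2. A matching construction

**Theorem 1.2 (Upper bound).** *Assume (1.1) with $1\le\alpha\le2$. Let $T\subset S^{n-1}$ and $1\le L<\infty$. If $m\ge C(L)\Psi_L(T)$, then a stable $CL$-preconditioner exists with probability at least $0.9$. Here $C(L)$ depends only on $L$, $\alpha$ and $K$.*

This matches Theorem 1.1(b), up to constant factors in $m$ and $L$. For $\alpha=2$ we have $\Psi_L(T)\asymp w^2$, so adapting $B$ to $A$ does not change the order of $m$. For $1\le\alpha<2$ it can reduce $W^2$ to $W^\alpha$, and no further. Section 5.1 gives examples of the whole intermediate range.

**Remark 1.1 (On the restrictions).** We do not prove a matching upper bound for general sets when $\alpha<1$. For preconditioners that are not required to be stable, our two bounds may differ when $d_\infty(T)\ll d_L(T)$.

### 1.3. Methodological remarks

The main step is to show that, when $W\ge C\sqrt m$, the closed convex hull of $\pm AT$ contains every vector $cWe_i$. This forces all columns of $B$ to be short. For $T=\{e_1,\dots,e_n\}$, such inclusions are known as quotient properties [8].

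For general $T$ we derive the inclusion from a small-ball estimate, in the spirit of Klartag and Vershynin [12]. We need the Gaussian exponent $W^2$, although the upper tail of $h_T(X)$ is not subgaussian. Proposition 3.1 obtains it from a coupling of Marton's type [17], which exposes the largest coordinates first and then randomly erases most of the large ones.

Section 2 collects standard tools. Sections 3 and 4 prove the two theorems. Section 5 contains examples, the R.I.P. bound with column rescaling, and a separation between the null space property and the R.I.P.

## 2. Preliminaries

We write $X_1,\dots,X_m$ for the rows of $A$ and $A_1,\dots,A_n$ for its columns. The unit ball of $\ell_p^m$ is $B_p^m$, and $p'$ is the exponent conjugate to $p$. The letter $\varepsilon$ denotes a vector of independent random signs. Products of vectors are coordinatewise. The definitions of $h_U$, $w(U)$ and $W(U)$ extend to bounded sets $U$ in any dimension.

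We use symmetrization, contraction, Sudakov's inequality and the Vapnik–Chervonenkis inequality in their usual forms [15, 23].

### 2.1. Variables with regular moments

A nonzero symmetric variable $\eta$ is *$\beta$-regular* if $\|\eta\|_{L^{2p}}\le\beta\|\eta\|_{L^p}<\infty$ for all $p\ge2$. The Paley–Zygmund inequality for $|\eta|^p$ gives $b=b(\beta)\ge1$ such that
$$
\mathsf P\big(|\eta|>\tfrac12\|\eta\|_{L^p}\big)\ge e^{-bp},\qquad p\ge2.\tag{2.1}
$$

**Lemma 2.1.** *Let $\eta$ be $\beta$-regular, and let $\zeta$ be symmetric with $\|\zeta\|_{L^p}\le\|\eta\|_{L^p}$ for all $p\ge2$. For independent copies of these variables, every seminorm $h$ and every $q\ge1$,*
$$
\|h(\zeta_1,\dots,\zeta_n)\|_{L^q}\le C(\beta)\|h(\eta_1,\dots,\eta_n)\|_{L^q}.
$$

*Proof.* Suppose that $p\ge2$ and $e^{-bp}>\mathsf P(|\eta|>t)$. By (2.1), $t>\|\eta\|_{L^p}/2$. Regularity gives $C(\beta)t\ge e\|\zeta\|_{L^{bp}}$, so Markov's inequality yields $\mathsf P(|\zeta|>C(\beta)t)\le e^{-bp}$. Optimizing over $p$, we get
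$$
\mathsf P(|\zeta|>C(\beta)t)\le e^{2b}\,\mathsf P(|\eta|>t),\qquad t>0.
$$
This also holds trivially if no such $p$ exists. Now apply the tail comparison principle [15, Lemma 4.6]. ∎

For symmetric Weibull variables, the moment estimates of [7] (for $\alpha\ge1$) and [10] (for $\alpha\le1$) give
$$
\Big\|\sum_i\theta_i\xi_i\Big\|_{L^p}\asymp\sqrt p\,\|\theta\|_2+p^{1/\alpha}\|\theta\|_{a'},\qquad p\ge2.\tag{2.2}
$$
Lemma 2.1 transfers this to every law satisfying (1.1).

Hence, for $\theta\ne0$, the coordinates of $A^\top\theta$ are i.i.d. and $C$-regular. Their moments are comparable to those of $\|\theta\|_2g_1+\|\theta\|_{a'}\xi$, with $g_1$ and $\xi$ independent. Lemma 2.1, applied in both directions, gives
$$
\mathsf Eh_T(A^\top\theta)\asymp\|\theta\|_2\,w+\|\theta\|_{a'}W.\tag{2.3}
$$

### 2.2. Norms of random matrices

For an orthogonal projection $P$ of rank $k$, Vershynin [22, Theorem 1.1] proved that $\mathsf E\|AP\|_{op}\le C(\sqrt m+\sqrt k)$. His result needs only independent centered entries with a bounded moment of order greater than four. Comparing a maximum with a sum of fourth powers gives
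$$
\mathsf E\max_{i,j}A_{ij}^2\|Pe_j\|_2^2\le C\sqrt{mk}.
$$
The Hoffmann-Jørgensen inequality [15, Chapter 6] therefore yields
$$
\mathsf E\|AP\|_{op}^2\le C(m+k).\tag{2.4}
$$

We also use the following consequence of the Chevet-type inequality of Latała and Strzelecka. They treat Weibull entries, and Lemma 2.1 extends the bound to (1.1).

**Theorem 2.1 (See [13]).** *If $1\le\alpha\le2$, then for all bounded $S\subset\mathbb R^m$ and $U\subset\mathbb R^n$,*
$$
\mathsf E\sup_{\theta\in S,\,x\in U}|\langle Ax,\theta\rangle|\le C\Big(W(U)\sup_{\theta\in S}\|\theta\|_{\alpha'}+w(U)\operatorname{rad}(S)+W(S)\operatorname{rad}(U)\Big),
$$
*where $\operatorname{rad}(U)=\sup_{x\in U}\|x\|_2$.*

Finally, for any matrix with independent integrable rows, symmetrization and contraction give
$$
\mathsf E\sup_{x\in U}\big|\|Ax\|_1-\mathsf E\|Ax\|_1\big|\le4\,\mathsf Eh_U(A^\top\varepsilon).\tag{2.5}
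$$

## 3. Proof of Theorem 1.1

We begin with the small-ball estimate.

**Proposition 3.1.** *Let $Y\in\mathbb R^n$ have i.i.d. $\beta$-regular coordinates of variance one. Let $h\le\|\cdot\|_2$ be a seminorm and put $H=\mathsf Eh(Y)$. There is $c_1=c_1(\beta)\in(0,1)$ such that*
$$
\mathsf P\big(h(Y+y)\le c_1H\big)\le2e^{-c_1H^2}\qquad\text{for every }y\in\mathbb R^n.
$$

*Proof.* Fix $r\ge0$ and suppose that $\mathsf P(h(Y+y)\le r)=2e^{-u}>0$. Define
$$
S=\big\{b\in[0,\infty)^n:\ \mathsf P_\varepsilon(h(b\varepsilon+y)\le r)\ge e^{-u}\big\}.
$$
The vector $|Y|=(|Y_j|)_j$ lies in $S$ with probability at least $e^{-u}$.

For $b\in[0,\infty)^n$, let $\delta_j$ be independent Bernoulli variables with means
$$
p_j=1/\max\{1,b_j^2\},
$$
independent of everything else. Put $Y^b=b\delta\varepsilon$. Note that $b_j^2p_j\le1$.

**Step 1: The signs.** We show that
$$
\mathsf Eh(Y^b)\le2r+2\sqrt u\qquad\text{for every }b\in S.\tag{3.1}
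$$
Relabel the coordinates so that $b_1\ge\dots\ge b_n$. Then $p_1\le\dots\le p_n$. Let $\nu$ be the uniform measure on
$$
F=\{\sigma\in\{-1,1\}^n:\ h(b\sigma+y)\le r\}.
$$
Its relative entropy with respect to the uniform measure on the cube is at most $u$.

We construct $\sigma\sim\nu$ one coordinate at a time. Let $\mu_j$ be the conditional mean of the $j$th coordinate under $\nu$, given $\sigma_1,\dots,\sigma_{j-1}$. Using fresh randomness, set $\sigma_j=\operatorname{sign}\mu_j$ with probability $|\mu_j|$, and $\sigma_j=\varepsilon_j$ otherwise. This gives the correct conditional mean. The chain rule and Pinsker's inequality give $\sum_j\mathsf E\mu_j^2\le2u$.

Let $v=\varepsilon-\mathsf E[\sigma\mid\varepsilon]$. Its coordinate
$$
v_j=\mathsf E\big[\,|\mu_j|\varepsilon_j-\mu_j\mid\varepsilon\,\big]
$$
depends only on $\varepsilon_1,\dots,\varepsilon_j$, and $\mathsf Ev_j^2\le2\mathsf E\mu_j^2$.

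Let $\mathcal G$ be the $\sigma$-algebra generated by $(\delta,\delta\varepsilon)$. Since $\mathsf E[\varepsilon\mid\mathcal G]=\delta\varepsilon$ and $\mathsf E\sigma=-\mathsf Ev$,
$$
\delta\varepsilon=\big(\mathsf E[\sigma\mid\mathcal G]-\mathsf E\sigma\big)+\bar v,\qquad\bar v=\mathsf E[v\mid\mathcal G]-\mathsf Ev.
$$
The term in parentheses is a difference of two points of $\operatorname{conv}F$. Its product with $b$ therefore has seminorm at most $2r$.

For the other term, expand $v_j$ in Walsh functions. Conditioning on $\mathcal G$ preserves the Walsh function indexed by $I$ if $\delta_i=1$ for all $i\in I$, and annihilates it otherwise. Thus
$$
\mathsf E\bar v_j^2=\sum_{\emptyset\ne I\subset\{1,\dots,j\}}\widehat v_j(I)^2\prod_{i\in I}p_i\le p_j\,\mathsf Ev_j^2.
$$
Hence $\mathsf E\|b\bar v\|_2^2\le\sum_j\mathsf Ev_j^2\le4u$, which proves (3.1).

**Step 2: The magnitudes.** Fix any $b'\in[0,\infty)^n$. Let $\pi$ be a finitely supported probability measure on $S$, and put $q_j=\pi\{b:b_j\ne b_j'\}$.

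For $b\in S$, replace by zero the coordinates of $Y^b$ at which $b_j\ne b'_j$. By Jensen's inequality, this does not increase $\mathsf Eh$. The same operation applied to $Y^{b'}$ gives a vector with the same law. Averaging over $b\sim\pi$ and using convexity and (3.1), we get
$$
\mathsf Eh\big((1-q)Y^{b'}\big)\le2r+2\sqrt u.
$$
Also $\mathsf E\|qY^{b'}\|_2^2\le\|q\|_2^2$. The infimum of $\|q\|_2$ over $\pi$ is Talagrand's convex distance $d_c(b',S)$. Therefore
$$
\mathsf Eh(Y^{b'})\le2r+2\sqrt u+d_c(b',S).
$$

Talagrand's inequality [21, Theorem 4.1.1] states that
$$
\mathsf E\exp\big(d_c(|Y|,S)^2/4\big)\le1/\mathsf P(|Y|\in S).
$$
It implies $\mathsf Ed_c(|Y|,S)\le2\sqrt u$. So the thinned vector $\widetilde Y=Y^{|Y|}$ satisfies
$$
\mathsf Eh(\widetilde Y)\le2r+4\sqrt u.\tag{3.2}
$$

**Step 3: Thinning costs only a constant.** The coordinates of $\widetilde Y$ are i.i.d. and symmetric, with
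$$
\mathsf E|\widetilde Y_1|^p=\mathsf E\big[|Y_1|^p/\max\{1,Y_1^2\}\big].
$$
For $p\ge2$, two applications of the Cauchy–Schwarz inequality give
$$
(\mathsf E|Y_1|^p)^2\le\mathsf E|\widetilde Y_1|^p\;\mathsf E\big[|Y_1|^p(1+Y_1^2)\big]\le\mathsf E|\widetilde Y_1|^p\;\beta^p(1+\beta^2)\,\mathsf E|Y_1|^p.
$$
Thus $c(\beta)\|Y_1\|_{L^p}\le\|\widetilde Y_1\|_{L^p}\le\|Y_1\|_{L^p}$. In particular $\widetilde Y_1$ is regular, and Lemma 2.1 gives $\mathsf Eh(\widetilde Y)\ge c_0H$ with $c_0=c_0(\beta)$. Taking $r=c_0H/4$ in (3.2) yields $u\ge(c_0H/8)^2$. ∎

We next make this estimate uniform over the row space of $A$.

**Lemma 3.1.** *Let $\rho=w+m^{1/a'-1/2}W$.*

*(i) If $W\ge C\sqrt m$, then with probability at least $0.9$,*
$$h_T(A^\top\theta)\ge cW\|\theta\|_\infty\quad\text{for all }\theta\in\mathbb R^m.$$

*(ii) If $\rho\ge C\sqrt m$, then with probability at least $0.9$,*
$$h_T(A^\top\theta)\ge c\rho\|\theta\|_2\quad\text{for all }\theta\in\mathbb R^m.$$

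*Proof.* Write $h=h_T$.

(i) Fix a subspace $E\subset\mathbb R^n$ of dimension less than $m$, and put $\bar h(z)=\inf_{y\in E}h(z+y)$. This is a seminorm bounded by $\|\cdot\|_2$.

The set $\{y\in E:h(y)\le5W\}$ has a $(c_1W/2)$-net with respect to $h$ of size at most $(21/c_1)^m$. If $h(X)\le4W$ and $\bar h(X)<c_1W/2$, then $h(X+y)\le c_1W$ for some $y$ in this net. By Markov's inequality and Proposition 3.1,
$$
\mathsf P\big(\bar h(X)<c_1W/2\big)\le\tfrac14+2(21/c_1)^me^{-c_1W^2}\le\tfrac12.
$$
Hence $\mathsf E\bar h(X)\ge c_1W/4$. Applying Proposition 3.1 again, now to $\bar h$, gives
$$
\mathsf P\big(\bar h(X)\le cW\big)\le2e^{-cW^2}\le\frac1{10m}.
$$
For each $i$, condition on the rows other than $X_i$ and let $E$ be their span. Then $h(A^\top\theta)\ge|\theta_i|\,\bar h(X_i)$ for all $\theta$. A union bound over $i$ proves (i).

(ii) Since $a'\ge2$, we have $\|\theta\|_{a'}\ge m^{1/a'-1/2}\|\theta\|_2$. By (2.3) and Proposition 3.1, for each $\theta\ne0$,
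$$
\mathsf P\big(h(A^\top\theta)\le c_2\rho\|\theta\|_2\big)\le2e^{-c_2\rho^2}.\tag{3.3}
$$
Let $Z=m^{-1/2}\mathsf E_\varepsilon h(A^\top\varepsilon)$. By (2.3), $Z\le C_2\rho$ with probability at least $0.95$.

Put $\tau=\min\{1/2,\,c_2/(8C_2)\}$. The lattice $(\tau/\sqrt m)\mathbb Z^m$ has at most $(C/\tau)^m$ points of norm at most $3/2$. By (3.3), with probability at least $0.95$ all the nonzero ones satisfy $h(A^\top\theta')>c_2\rho\|\theta'\|_2$.

On these two events we use random rounding, as in [16]. Given a unit vector $\theta$, round its coordinates independently and without bias to neighboring lattice values. The resulting $\theta'$ satisfies $\|\theta-\theta'\|_2\le1/2$. By symmetrization and contraction, the mean of $h(A^\top(\theta-\theta'))$ over the rounding is at most $2\tau Z$. Using a rounding for which it is at most this mean, we get
$$
h(A^\top\theta)\ge c_2\rho/2-2\tau C_2\rho\ge c_2\rho/4.\qquad∎
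$$

*Proof of Theorem 1.1.* Let $\mathcal E$ be the event in the hypothesis. On $\mathcal E$ we may choose $B$ measurably. Indeed, in (a) and (b) the admissible matrices $B^\top B$ form a closed convex set, and we take the square root of its element of least Hilbert–Schmidt norm. On $\mathcal E$,
$$
h_T(A^\top B^\top z)\le L\qquad\text{for every unit vector }z.\tag{3.4}
$$

**Step 1: The terms $w^2$ and $W^a$.** Suppose that $\rho\ge C\sqrt m$, and fix $x_0\in T$. With positive probability, $\mathcal E$ occurs together with the event of Lemma 3.1(ii) and the event $\|Ax_0\|_2\le4\sqrt m$. There, (3.4) gives $\|B\|_{op}\le L/(c\rho)$, so
$$
1\le\|BAx_0\|_2\le\frac{4L\sqrt m}{c\rho}.
$$
Thus $\rho\le CL\sqrt m$ in all cases. This gives $w\le CL\sqrt m$ and $W\le CLm^{1/a}$, so $w^2+W^a\le CL^2m$.

**Step 2: The columns of $B$ are short.** Let $C_3$ be a large constant. If $W\le C_3L\sqrt m$, all three assertions follow. Assume the contrary.

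Let $\mathcal F$ be the intersection of $\mathcal E$ with the event of Lemma 3.1(i), so that $\mathsf P(\mathcal F)\ge0.4$. On $\mathcal F$, (3.4) gives $\|B^\top z\|_\infty\le L/(cW)$ for all unit $z$. Each column of $B$ therefore has norm at most $L/(cW)$, and
$$
\|B\|_{HS}^2\le q:=\frac{mL^2}{c^2W^2}\le\frac1{c^2C_3^2}.
$$
In case (c) we have $\|B\|_{HS}^2=\mathsf E\|BAx_0\|_2^2\ge1/2$. This is a contradiction for large $C_3$, which proves (c).

**Step 3: Construction of a deterministic matrix.** Put
$$
M=\mathsf E\big[A^\top B^\top BA\mid\mathcal F\big].
$$
Then $M\succeq0$ and $\langle Mx,x\rangle\ge1$ on $T$. For every orthogonal projection $P$ of rank $k$, (2.4) gives
$$
\operatorname{tr}(PM)=\mathsf E\big[\|BAP\|_{HS}^2\mid\mathcal F\big]\le\tfrac52\,q\,\mathsf E\|AP\|_{op}^2\le C_4\,q\,(m+k).
$$
Choose $C_3$ so large that $C_4q\le1/2$. Let $P$ be the spectral projection of $M$ for the eigenvalues greater than $1/2$. Then
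$$
\operatorname{tr}\big(M-\tfrac12I_n\big)_+=\operatorname{tr}(PM)-\tfrac k2\le C_4qm.
$$

Define $R=(2M-I_n)_+^{1/2}$. For $x\in T$ we have $\|Rx\|_2^2\ge2\langle Mx,x\rangle-1\ge1$. Moreover,
$$
\|R\|_{HS}^2\le2C_4qm\le CL^2m^2/W^2.
$$
Hence $W\sqrt{d_\infty(T)}\le CLm$. Together with Step 1, this proves (a).

If $B$ is stable, then for every unit vector $x$,
$$
\langle Mx,x\rangle\le\tfrac52\,\frac{L^2}m\,\mathsf E\|Ax\|_2^2=\tfrac52L^2.
$$
So $\|R\|_{op}\le3L$, and the same bound holds for $d_{3L}(T)$. This proves (b). ∎

## 4. Proof of Theorem 1.2

In this section $1\le\alpha\le2$. We first describe the image of a set under $A$.

**Lemma 4.1.** *Let $U\subset\mathbb R^n$ satisfy $W(U)\le W_0$, $w(U)\le w_0$ and $\operatorname{rad}(U)\le r$, where $W_0,w_0,r>0$. With probability at least $0.99$,*
$$
AU\subset C\big(W_0B_\alpha^m+w_0B_2^m+rm^{1/4}B_4^m\big).
$$

*Proof.* Let $S$ be the polar of the sum in parentheses. Every $\theta\in S$ satisfies
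$$
\|\theta\|_{\alpha'}\le1/W_0,\qquad\|\theta\|_2\le1/w_0,\qquad\|\theta\|_{4/3}\le1/(rm^{1/4}).
$$
The last bound and Hölder's inequality give $W(S)\le C/r$. Now apply Theorem 2.1 and Markov's inequality. ∎

*Proof of Theorem 1.2.* Write $d=d_L(T)$.

Suppose first that $d\ge W^2$, so that $m\ge C(L)W^2$. Theorem 2.1 with $S=B_2^m$ gives $\mathsf E\sup_{x\in T}\|Ax\|_2\le C\sqrt m$. By (2.2) and Hölder's inequality, $\mathsf E\|Ax\|_1\ge cm$ on $T$. By (2.3), the right side of (2.5) for $U=T$ is at most $C\sqrt m\,W$. Hence, with probability at least $0.9$,
$$
c\sqrt m\le m^{-1/2}\|Ax\|_1\le\|Ax\|_2\le C\sqrt m\qquad\text{for all }x\in T.
$$
A constant multiple of $I_m/\sqrt m$ is then a stable $C$-preconditioner.

Now suppose that $d<W^2$. Then $d\le W\sqrt d$, and so
$$
m\ge C(L)\max\{w^2,\ W^\alpha,\ W\sqrt d,\ d\}.\tag{4.1}
$$
Let $R$ attain the minimum in the definition of $d_L(T)$. Let $\tau\in(0,1)$ be a small multiple of $1/L$, to be fixed at the end. Let $V$ be the matrix with columns
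$$
V_i=\chi_iRX_i,\qquad\chi_i=\mathbf 1\{\|RX_i\|_2\le\sqrt d/\tau^2\},
$$
and put $B=2V/m$. Thus we discard atypical rows, back-project as in the linear estimator of [20], and apply $R$. We shall show that $VAx/m$ is uniformly close to $Rx$ on $T$.

**Step 1: Norms of $V$.** We claim that
$$
\mathsf E\|V\|_{HS}\le\sqrt{md},\qquad\mathsf E\|V\|_{op}\le CL\sqrt m,\qquad\mathsf E\|V\|_{\ell_\alpha\to\ell_2}\le C\big(Lm^{1/\alpha'}+\sqrt d/\tau^2\big).\tag{4.2}
$$
Each of these norms is at most the corresponding norm of $RA^\top$. The first bound follows from isotropy.

The set $U=R^\top B_2^n$ has radius at most $L$, and $w(U),W(U)\le\sqrt d$. Theorem 2.1 with $S=B_2^m$ gives the second bound, since $d\le m$. For $\alpha>1$, the third follows by taking $S=B_\alpha^m$, because $W(B_\alpha^m)\le Cm^{1/\alpha'}$. For $\alpha=1$, it follows from the truncation.

**Step 2: Approximation by bounded vectors.** By Sudakov's inequality, $T$ has a $\tau$-net $\mathcal N\subset T$ with $\log|\mathcal N|\le Cw^2/\tau^2$. For $x\in T$, let $x_0\in\mathcal N$ satisfy $\|x-x_0\|_2\le\tau$. Let $\phi$ denote coordinatewise clipping to $[-1/\tau,1/\tau]$.

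We claim that, with probability at least $0.98$,
$$
Ax-\phi(Ax_0)\in C\big(WB_\alpha^m+(w+\tau\sqrt m)B_2^m\big)\qquad\text{for all }x\in T.\tag{4.3}
$$
Apply Lemma 4.1 to $(T-T)\cap\tau B_2^n$. Since $m^{1/4}B_4^m\subset\sqrt mB_2^m$, the vector $A(x-x_0)$ lies in a set of the form (4.3).

Next apply Lemma 4.1 to $T$, and write $Ax_0=y_1+y_2+y_3$ accordingly. Coordinatewise,
$$
|Ax_0-\phi(Ax_0)|\le|y_1|+|y_2|+(|y_3|-1/\tau)_+\le|y_1|+|y_2|+\tau y_3^2.
$$
Here $\|y_3^2\|_2=\|y_3\|_4^2\le C\sqrt m$. The set in (4.3) is convex and invariant under sign changes of coordinates, so the claim follows.

**Step 3: The clipped term.** For $x_0\in\mathcal N$, the vector
$$
V\phi(Ax_0)=\sum_iV_i\,\phi(\langle X_i,x_0\rangle)
$$
is a sum of i.i.d. vectors. Symmetrize it with Gaussian multipliers. Conditionally on $A$, the function $g\mapsto\|\sum_ig_iV_i\phi(\langle X_i,x_0\rangle)\|_2$ has mean at most $\|V\|_{HS}/\tau$ and Lipschitz constant at most $\|V\|_{op}/\tau$. Gaussian concentration and (4.2) give
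$$
\mathsf E\max_{x_0\in\mathcal N}\big\|V\phi(Ax_0)-\mathsf EV\phi(Ax_0)\big\|_2\le C\Big(\frac{\sqrt{md}}\tau+\frac{L\sqrt m\,w}{\tau^2}\Big).\tag{4.4}
$$

To estimate the mean, put $\eta=\langle X_1,x_0\rangle$. We have $\mathsf E[\eta RX_1]=Rx_0$, $\|\eta\|_{L^4}\le C$ and $\mathsf P(\chi_1=0)\le\tau^4$. Testing against unit vectors and using the Cauchy–Schwarz inequality, we obtain
$$
\big\|\mathsf E[V_1\phi(\eta)]-Rx_0\big\|_2\le L\|\chi_1\phi(\eta)-\eta\|_{L^2}\le L\tau\big(\|\eta\|_{L^4}+\|\eta\|_{L^4}^2\big)\le CL\tau.\tag{4.5}
$$

**Conclusion.** Combine (4.2)–(4.5) with Markov's inequality and the bound $\|R(x-x_0)\|_2\le L\tau$. With probability at least $0.9$, we have $\|V\|_{op}\le CL\sqrt m$ and
$$
\sup_{x\in T}\Big\|\frac{VAx}m-Rx\Big\|_2\le C_5L\tau+\frac{CL}{\tau^2}\Big(\frac W{m^{1/\alpha}}+\frac{W\sqrt d}m+\frac w{\sqrt m}+\sqrt{\frac dm}\Big).
$$
Take $\tau=1/(4C_5L)$. By (4.1), the right side is at most $1/2$ when $C(L)$ is large enough. Since $1\le\|Rx\|_2\le L$ on $T$, we get $1\le\|BAx\|_2\le2L+1$ on $T$. Also $\|B\|_{op}\le CL/\sqrt m$. ∎

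## 5. Applications

### 5.1. Sets on which preconditioning helps

Let $1\le\alpha<2$, $N\ge3$ and $t=(\log N)^{-1/2}$. For $1\le k\le\min\{N,(\log N)^{2/\alpha-1}\}$, consider
$$
T=\Big\{\frac{(z,\pm te_j)}{\sqrt{1+t^2}}:\ z\in S^{k-1},\ 1\le j\le N\Big\}\subset\mathbb R^{k+N}.
$$
For $k=1$, narrow caps of this kind were used in [5] to study restricted eigenvalues.

Here $h_T(y,y')=(\|y\|_2+t\|y'\|_\infty)/\sqrt{1+t^2}$. Hence $w\asymp\sqrt k$ and $W\asymp(\log N)^{1/\alpha-1/2}$. Taking for $R$ the projection onto $\mathbb R^k$ multiplied by $\sqrt2$ gives $d_2(T)\le2k$. The uniform measure on $T$ and (1.2) give $d_\infty(T)\ge k$.

For a sufficiently large constant $L$, Theorems 1.1 and 1.2 show that the number of rows needed has order
$$
W^\alpha+W\sqrt k,
$$
whether or not stability is required. A deterministic $B$ needs order $W^2$ rows. For exponential entries and $k=1$, adapting $B$ reduces the number of rows to its square root.

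### 5.2. R.I.P. after preconditioning and column rescaling

Let $\Sigma_s$ be the set of $s$-sparse unit vectors. Sparsity is preserved by diagonal matrices, so we now consider $BAD$ with $D$ diagonal. Both $B$ and $D$ may depend on $A$. This includes column normalization.

For a matrix $\Phi$, put
$$
\delta_s(\Phi)=\max_{x\in\Sigma_s}\big|\|\Phi x\|_2^2-1\big|,\qquad\kappa_s(\Phi)=\frac{\max_{x\in\Sigma_s}\|\Phi x\|_2}{\min_j\|\Phi e_j\|_2},
$$
with $\kappa_s(\Phi)=\infty$ if $\Phi$ has a zero column. If $\delta_s(\Phi)\le\delta<1$, then $\kappa_s(\Phi)^2\le(1+\delta)/(1-\delta)$.

The next result does not require (1.1).

**Theorem 5.1.** *There is an absolute constant $C_*$ with the following property. Let the entries of $A$ be i.i.d. copies of any symmetric $\xi$ with $\mathsf E\xi^2=1$. Let $\lambda>0$ satisfy $\mathsf P(|\xi|\ge\lambda)\ge C_*m/n$. Then, with probability at least $1-e^{-m}$,*
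$$
\kappa_s(BAD)\ge\frac{\sqrt s}{1+100\sqrt m/\lambda}
$$
*simultaneously for all $s\le m$, all $B$ and all diagonal $D$.*

*Proof.* **Step 1: The good event.** Fix a row $i$ and let $J=\{j:|A_{ij}|\ge\lambda\}$. By Chernoff's inequality, $|J|\ge C_*m/2$ with probability at least $1-e^{-C_*m/8}$.

Conditionally on row $i$, the vectors
$$
Z_j=\operatorname{sign}(A_{ij})(A_j-A_{ij}e_i),\qquad j\in J,
$$
are i.i.d. and symmetric, with covariance at most $I_m$. Suppose that $|J|\ge C_*m/2$ and $C_*$ is large. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-c|J|}$ the empirical measure of every half-space is within $0.01$ of its probability. Symmetry and Chebyshev's inequality then give, for every $\theta\in\mathbb R^m$,
$$
\#\{j\in J:\langle Z_j,\theta\rangle\le0\}\ge0.49|J|,\tag{5.1}
$$
$$
\#\{j\in J:|\langle Z_j,\theta\rangle|>10\|\theta\|_2\}\le0.03|J|.\tag{5.2}
$$
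For large $C_*$, these statements hold for all rows with probability at least $1-e^{-m}$. The rest of the proof is deterministic.

**Step 2: Discarding a few columns.** We may assume that $BAD$ has no zero column and that $\|B\|_{HS}=1$. Choose $i$ with $b:=\|Be_i\|_2\ge m^{-1/2}$, and use the corresponding $J$ and $Z_j$.

If $\|BZ_j\|_2>100$, then for a standard Gaussian vector $g$,
$$
\mathsf P_g\big(|\langle Z_j,B^\top g\rangle|>10\|B^\top g\|_2\big)\ge\mathsf P(|g_1|\ge0.3)-\mathsf P(\|B^\top g\|_2>3)>\tfrac12.
$$
Averaging (5.2) over $\theta=B^\top g$ shows that there are at most $0.06|J|$ such indices. Let $J'$ consist of the remaining indices of $J$.

**Step 3: Cancelling the other rows.** By (5.1), for every $\theta$ at least $0.43|J|\ge s$ indices $j\in J'$ satisfy $\langle Z_j,\theta\rangle\le0$. By the separation theorem, zero lies in the convex hull of the vectors
$$
\frac1s\sum_{j\in I}\frac{Z_j}{|A_{ij}|},\qquad I\subset J',\ |I|=s.
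$$
Note that $A_j/A_{ij}=e_i+Z_j/|A_{ij}|$. Hence $e_i$ lies in the convex hull of the vectors $Ax_I$, where $x_I=s^{-1}\sum_{j\in I}e_j/A_{ij}$. In particular, $b\le\|BAx_I\|_2$ for some $I$.

Put $\mu=\min_j\|BADe_j\|_2$. For $j\in J'$,
$$
\frac1{|D_{jj}A_{ij}|}\le\frac{\|BA_j\|_2}{\mu|A_{ij}|}\le\frac{b+100/\lambda}\mu.
$$
So the $s$-sparse vector $D^{-1}x_I$ has norm at most $(b+100/\lambda)/(\mu\sqrt s)$. Consequently,
$$
b\le\|BAD(D^{-1}x_I)\|_2\le\kappa_s(BAD)\,\frac{b+100/\lambda}{\sqrt s}.
$$
The result follows because $b\ge m^{-1/2}$. ∎

**Corollary 5.1.** *Assume (1.1) with $0<\alpha\le2$, and let $n\ge Cm$. With probability at least $1-e^{-m}$, the following holds for all $2\le s\le n$. If $\delta_s(BAD)\le1/4$ for some $B$ and some diagonal $D$, then*
$$
m\ge c\,s\log^{2/\alpha}(en/s).
$$

*Proof.* By (2.1), we may take $\lambda=c\log^{1/\alpha}(n/m)$ in Theorem 5.1. The hypothesis forces $s\le m$ and $\kappa_s(BAD)^2\le5/3$. Hence
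$$
100\sqrt m/\lambda\ge\sqrt{3s/5}-1\ge c\sqrt s,
$$
that is, $m/s\ge c\log^{2/\alpha}(n/m)$. Since $m\ge s$, we also have $m/s\ge c\log^{2/\alpha}(em/s)$. Combining the two bounds proves the claim. ∎

This order of $m$ is known to suffice for $A/\sqrt m$ itself [1, 9]. So preconditioning and column rescaling together save at most a constant factor.

### 5.3. Null spaces that admit no restricted isometry

Our last application uses entries with rare large values, as in [14].

**Corollary 5.2.** *There are absolute constants $c,C$ such that, for all large $m$ and $n=m^3$, some subspace $E\subset\mathbb R^n$ of codimension at most $m$ has both of the following properties.*

*(a) Every $x\in E$ satisfies $\|x\|_2\le C\sqrt{(\log m)/m}\,\|x\|_1$.*

*(b) Every matrix $\Phi$ vanishing on $E$ satisfies $\kappa_s(\Phi D)\ge c\sqrt s$ for all $s\le m$ and all diagonal $D$.*

Both orders are extremal. The bound in (a) is optimal by the Garnaev–Gluskin theorem [6], and every matrix with unit columns has $\kappa_s\le\sqrt s$. By (a), $\ell_1$-minimization with kernel $E$ recovers every vector with at most $cm/\log m$ nonzero coordinates. By (b), no matrix with this kernel has $\delta_s\le1/2$ once $s$ exceeds an absolute constant.

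*Proof.* Let $\xi=\varepsilon_1(1+\sqrt m\,\delta)/\sigma$. Here $\delta$ is an independent Bernoulli variable with mean $C_*/m^2$, and $\sigma\in[1,2]$ normalizes the variance. Put $E=\ker A$.

Every $\Phi$ vanishing on $E$ has the form $BA$. Theorem 5.1 with $\lambda=\sqrt m/2$ therefore gives (b) with probability at least $1-e^{-m}$.

A given column contains at least $k$ large entries with probability at most $(C_*/m)^k$. So the largest number of large entries in any column has expectation at most
$$
3+m^3\sum_{k\ge4}(C_*/m)^k\le4.
$$
It follows that $\mathsf E\|A^\top\varepsilon\|_\infty\le C\sqrt{m\log m}$.

Let $U=S^{n-1}\cap\sqrt t\,B_1^n$. The right side of (2.5) is at most $C\sqrt{tm\log m}$. Since $|\xi|\ge1/2$, Khintchine's inequality gives $\mathsf E\|Ax\|_1\ge cm$ on $U$. Take $t$ to be a small multiple of $m/\log m$. Then $E\cap U=\emptyset$ with probability at least $1/2$, which gives (a). Both properties hold together with positive probability. ∎
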